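# From Blocks to Buildings: Forecast error exponents of multi-output Gaussian time series

Claude

*Autonomous unpublished manuscript*

## Abstract

For one stationary time series, the formulas of Kolmogorov and Rosenblatt give the one-step forecast error from the spectral density. For several outputs, the classical formula gives only the determinant of the error matrix. We determine the error of every channel, and of every linear combination of channels, on a logarithmic scale in two regimes. In the first, finitely many latent processes pass through bounded causal filters, the past is infinite, and the noise vanishes or the latent log-spectra are scaled up. In the second, a Minecraft kernel without delays is observed at $n\to\infty$ consecutive times, with zero or exponentially small noise. Both formulas hold for any number of outputs, and their proofs use the regularity of harmonic maps into Euclidean buildings. One consequence is that coregionalised kernels, although universal, cannot reproduce the small-noise forecast exponents of a delayed pair of series.

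## 1 INTRODUCTION

Multi-output Gaussian processes (GPs) are used in the hope that one channel will help to predict another. How much it helps is a long-standing question (Genton and Kleiber, 2015; Chen et al., 2026). For time series, the answer lies in the covariance matrix $\Sigma$ of the one-step forecast error, whose diagonal also defines Granger causality (Geweke, 1982).

Spectral mixture kernels (Wilson and Adams, 2013) were extended to several outputs by Ulrich et al. (2015) and Parra and Tobar (2017). Simpson et al. (2021) replaced their Gaussian components by the blocks of Tobar (2019). The resulting Minecraft kernel can approximate any spectral density, and it can be perfectly coherent while the relation between channels varies with frequency. Perfect coherence also arises in physical models (Das et al., 2026). We ask what such kernels forecast.

Three kinds of result are available. Wiener and Masani (1957) and Helson and Lowdenslager (1958) give $\det\Sigma$, but not its division among the channels. The full matrix requires a spectral factorisation, which is computed numerically (Janashia et al., 2011) and which, for blocks, amounts to a Fuchsian monodromy problem (Ehrhardt and Spitkovsky, 2002). Finally, exact exponents are known for a single output, both for small noise (Lapidoth, 2005) and for a finite past (Rosenblatt, 1957; Babayan et al., 2021). We know of no general counterpart for spectral matrices whose range changes from band to band.

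This paper supplies that counterpart for equally spaced time series. Theorem 2 treats causal convolution models with an infinite past. Theorem 3 treats Minecraft kernels without delays with a finite past. In both, three evident constraints determine the exponents: the scalar formula, the triangle inequality and the maximum principle.

Several ideas come from elsewhere. Coifman and Semmes (1993) treat matrix factorisation as a nonlinear Dirichlet problem. Eremenko and Sodin (1992) pass from linear relations among holomorphic functions to inequalities among subharmonic limits. Katzarkov et al. (2015) relate WKB exponents of differential equations to harmonic maps into buildings. Here the building is fixed in advance, and the kernel determines the map through its boundary values.

Section 2 gives the background and a motivating example. Section 3 proves the two formulas, Section 4 applies them, and Section 5 concludes.

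## 2 FORECASTING WITH SPECTRAL KERNELS

We identify the frequency $\nu$ with the point $\zeta=e^{-2\pi i\nu}$ of the circle $\mathbb T$ bounding the unit disc $\mathbb D$. Integrals and lengths $|E|$ refer to $d\nu$. We write $P[\psi]$ for the Poisson integral of $\psi$, and $H^\infty$ for the bounded holomorphic functions on $\mathbb D$.

Subharmonic functions may be identically $-\infty$. The *upper limit* of a sequence is the upper semicontinuous regularisation of its limsup. We use two standard facts (Ransford, 1995). The upper limit of subharmonic functions that are locally uniformly bounded above is subharmonic, and equals the limsup almost everywhere. An inequality between subharmonic functions that holds almost everywhere holds everywhere.

### 2.1 Univariate forecasts

Given its whole past, a series with spectral density $s$ has forecast variance $\exp\int\log s$. This is Kolmogorov's formula. Adding white noise of variance $\varepsilon\to0$ gives the variance $\varepsilon^{|\{s=0\}|+o(1)}$.

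Now let $s$ be flat on an arc $I$ and zero elsewhere, and let $g_I$ be the Green function of $I$ with pole at infinity. By Rosenblatt's formula, the variance given $n$ noiseless values is $e^{-2ng_I(0)+o(n)}$, where $e^{-g_I(0)}=\sin(\pi|I|/2)$.

### 2.2 Multi-output forecasts

Let $f$ have $N$ channels. We write its spectral density $S$ so that $\sum_k c_k^\top f(t-k)$ has variance $\int c^*Sc$, where $c(z)=\sum_k c_kz^k$. The forecast variance of $w^\top f(t)$, given the past of all channels, is

$$V(w)=w^*\Sigma w=\inf\Big\{\int c^*Sc:\ c\in(H^\infty)^N,\ c(0)=w\Big\}.\tag{1}$$

With $n$ past values, $c$ is restricted to polynomials of degree at most $n$.

**Theorem 1 (Wiener–Masani).** *If $S$ and $\log\det S$ are integrable, then $S=h^*h$ for an outer matrix function $h$, and*

$$V(w)=|h(0)w|^2,\qquad \log\det\Sigma=\int\log\det S.$$

*The function $h$ is bounded if $S$ is, and $h^{-1}$ is bounded if $S^{-1}$ is.*

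Multiplying $c$ in (1) by the outer function of modulus $e^{-\psi/2}$, and renormalising, gives for integrable $\psi\ge0$

$$S\preceq e^{\psi}S'\quad\Longrightarrow\quad\Sigma\preceq e^{\int\psi}\,\Sigma'.\tag{2}$$

We consider *causal convolution models*. These are finite sums

$$S=\sum_q s_q\,G_q^*G_q,\tag{3}$$

where the latent spectra $s_q\ge0$ are integrable and the filters $G_q$ are row vectors with entries in $H^\infty$. Constant rows, possibly complex, give the Linear Model of Coregionalisation (LMC). Constant rows with $s_q$ the indicators of arcs give the Minecraft kernel, once its amplitude matrices are split into terms of rank one. Integer delays make the entries of $G_q$ monomials.

### 2.3 The case of the missing delay

Let $f_1$ be unit white noise and $f_2(t)=f_1(t-1)$, so that $G=(1,z)$. Divide $\mathbb T$ into $Q\ge2$ equal arcs centred at the $Q$th roots of unity $\zeta_q$, and use the row $(1,\zeta_q)$ on the $q$th arc. This Minecraft kernel has the correct marginals, perfect coherence, and spectral error $O(1/Q)$.

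With noise variance $\varepsilon$, both kernels have $\det\Sigma=\varepsilon(2+\varepsilon)$. The determinant formula therefore cannot tell them apart. Their forecasts are nevertheless very different, as we prove in Section 4.

**Table 1:** Forecast errors for channels $(1,2)$ of the delayed pair. The last column holds for each fixed $Q$, up to factors $\varepsilon^{o(1)}$ or $e^{o(n)}$.

| | True kernel | Minecraft kernel |
|---|---|---|
| Reported variance, noise $\varepsilon\to0$ | $\sim(1,\ 2\varepsilon)$ | $(\varepsilon^{1/2},\ \varepsilon^{1/2})$ |
| Mean squared error on the true process | $\sim(1,\ 2\varepsilon)$ | $(\varepsilon^{-1/2},\ \varepsilon^{-1/2})$ |
| Reported variance, $n$ noiseless values | $(1,\ 0)$ | $(4^{-n/Q},\ 4^{-n/Q})$ |

## 3 A FORMULA FOR THE FORECAST EXPONENTS

### 3.1 The two formulas

Let $\mathbb K$ be either $\mathbb C$ or the field of fractions of $H^\infty$. On a logarithmic scale, the triangle inequality becomes the following property of a function $\beta$ on $\mathbb K^N\setminus\{0\}$:

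$$\beta(c)\le\max_i\beta(c_i)\quad\text{whenever }c\in\operatorname{span}_{\mathbb K}(c_1,\dots,c_k).\tag{4}$$

A real-valued $\beta$ satisfying (4) is a *filtration*. Its sublevel sets form a flag of subspaces. It is therefore *diagonal* in some basis $e_1,\dots,e_N$, meaning that

$$\beta\Big(\sum_i x_ie_i\Big)=\max\{\lambda_i:x_i\ne0\}.$$

We call the $\lambda_i$ its *weights*, and put $\operatorname{tr}\beta=\sum_i\lambda_i$. A *subharmonic family* is a function $a(z,c)\in[-\infty,\infty)$ that is subharmonic in $z$ and satisfies (4) in $c$.

For the first formula, let $\mathbb K$ be the field of fractions of $H^\infty$. Given rows $G_q$ of rank $N$ over $\mathbb K$ and real functions $\phi_q\in L^1(\mathbb T)$, define

$$\phi(\zeta,c)=\max\{\phi_q(\zeta):G_qc\not\equiv0\}.$$

A subharmonic family on $\mathbb D$ is *admissible* if

$$a(z,c)\le P[\phi(\cdot,c)](z)\quad\text{for all }z,c.\tag{5}$$

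At $z=0$, the right side is Kolmogorov's exponent for the scalar series obtained with the filter $c$. Let $u$ be the supremum of all admissible families.

**Theorem 2 (infinite past).** *Let $S_L$ have the form (3), with fixed rows of rank $N$. Suppose that $L^{-1}\log s_{q,L}\to\phi_q$ in $L^1$ as $L\to\infty$.*

*(a) For every $w\ne0$,*

$$\lim_{L\to\infty}\frac1L\log V_L(w)=\min\{u(0,c):c\in(H^\infty)^N,\ c(0)=w\}.$$

*The eigenvalues of $\Sigma_L$ are $e^{L\lambda_i+o(L)}$, where the $\lambda_i$ are the weights of $u(0,\cdot)$.*

*(b) The family $u$ is the only real-valued admissible family with $\operatorname{tr}u=P[\operatorname{tr}\phi]$. For Lipschitz $\phi_q$, it is the harmonic map into the space of filtrations with boundary values $\phi$.*

*For constant rows, the same holds with $\mathbb C$ in place of $H^\infty$ and $\mathbb K$. The limit in (a) is then $u(0,w)$.*

For the second formula, take $\mathbb K=\mathbb C$ and

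$$S_n=\sum_q e^{-n\tau_q}\,\mathbf 1_{I_q}\,G_q^*G_q.\tag{6}$$

Here the $I_q$ are closed arcs of positive length, $\tau_q\ge0$, and the rows $G_q$ are constant, nonzero and of rank $N$. A noiseless Minecraft kernel has all $\tau_q=0$. Noise of variance $e^{-n\tau}$ adds the $N$ coordinate rows, with $I_q=\mathbb T$ and $\tau_q=\tau$.

Write $g_q=g_{I_q}$, with $g_{\mathbb T}=\log^+|z|$. Let $v(z,\xi)$ be the supremum of all subharmonic families on the plane, defined on row vectors $\xi$, such that

$$a(z,G_q)\le2g_q(z)+\tau_q\quad\text{for all }z,q.\tag{7}$$

**Theorem 3 (finite past).** *Let $V_n(w)$ be the forecast variance under (6), given $n$ past values. For every $w\ne0$,*

$$\lim_{n\to\infty}\frac1n\log V_n(w)=-\min\{v(0,\xi):\xi w\ne0\}.$$

### 3.2 Buildings

Any two filtrations are diagonal in a common basis. Their distance $d$ is the Euclidean distance between their weight vectors in that basis, so

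$$\sup_c|\beta(c)-\beta'(c)|\le d(\beta,\beta')\le\sqrt N\sup_c|\beta(c)-\beta'(c)|.$$

With this metric, the filtrations form a complete Euclidean building $\mathcal B$ (see Cornut, 2020). It is the product of $\mathbb R$ with the cone over the spherical building of flags. An *apartment* is the flat copy of $\mathbb R^N$ formed by the filtrations diagonal in one basis.

The following known result is the one deep input to our proofs.

**Theorem 4 (harmonic maps).** *Every Lipschitz map from the boundary of a disc into a complete Euclidean building has a unique energy-minimising extension $b$. It is locally Lipschitz inside the disc and continuous up to the boundary. Outside a relatively closed set of Hausdorff dimension zero, each interior point has a neighbourhood that $b$ maps into one apartment.*

Existence, uniqueness and the Lipschitz bound are due to Korevaar and Schoen (1993), and boundary continuity to Serbinowski (1994). The last assertion is due to Gromov and Schoen (1992) for locally finite buildings, and to Breiner, Dees and Mese (2024) in general. Where $b$ maps into one apartment, its weights are ordinary harmonic functions.

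We first show that the exceptional set can be ignored.

**Lemma 5.** *Let $Z$ be a relatively closed set of zero length in a plane domain, and let $\delta$ be subharmonic off $Z$. Suppose that near each $z_0\in Z$ there are a subharmonic $\psi$ and a constant $C$ with*

$$\psi-C|z-z_0|\le\delta\le\psi+C|z-z_0|.$$

*Then $\delta$ is subharmonic on the whole domain.*

*Proof.* The hypothesis makes $\delta$ upper semicontinuous. It also shows that $\delta(z_0)$ is at most the mean of $\delta$ over a circle or disc of radius $r$ about $z_0$, plus $O(r)$.

Fix a closed disc $B$ in the domain. Let $k$ be continuous on $B$ and harmonic inside, with $\delta\le k$ on $\partial B$. For each $j\ge1$, cover $Z\cap B$ by discs whose radii sum to at most $4^{-j}$. Place mass $2^jr$ at the centre of each such disc of radius $r$. Together these masses form a finite measure $\mu$ of bounded support. Put

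$$U(z)=|z|^2+\int\log|z-x|\,d\mu(x).$$

Let $\eta>0$, and suppose that $\delta-k+\eta U$ has a finite maximum at an interior point $z_0$. Off $Z$ this function is strictly subharmonic, so $z_0\in Z$. There are radii $r_j\to0$ such that the disc of radius $r_j$ about $z_0$ has mass at least $2^jr_j$. The mean of $U$ over the circle of radius $2r_j$ then exceeds $U(z_0)$ by at least $2^jr_j\log2$. The mean of $\delta$ falls short of $\delta(z_0)$ by at most $O(r_j)$. This contradicts maximality.

Hence $\delta-k+\eta U\le\eta\sup_BU$ on $B$. Letting $\eta\to0$ gives $\delta\le k$ wherever $U$ is finite, so almost everywhere. Means over small discs then give $\delta\le k$ everywhere. ∎

If $a$ satisfies (4) and $\beta$ is diagonal in $(e_i)$ with weights $\lambda_i$, define

$$\rho(a,\beta):=\sup_c\big(a(c)-\beta(c)\big)=\max_i\big(a(e_i)-\lambda_i\big).\tag{8}$$

The equality follows from (4). The function $\rho$ is 1-Lipschitz in $\beta$.

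A filtration $\beta$ on rows has a dual on columns,

$$\beta^\vee(c)=-\min\{\beta(\xi):\xi c\ne0\}.$$

It is diagonal in the dual basis, with weights $-\lambda_i$. Duality is thus an order-reversing isometry, and it preserves harmonic maps.

**Lemma 6 (comparison).** *Let $b$ be as in Theorem 4, with values in $\mathcal B$, and let $a$ be a subharmonic family.*

1. *The map $b$ is a subharmonic family, and $\operatorname{tr}b$ is harmonic.*
2. *The function $\rho(a,b)$ is subharmonic.*
3. *Let $y$ be a subharmonic family on rows that is continuous as a map into the building. Then $\rho(a,y^\vee)$ is subharmonic.*

*Proof.* Off the exceptional set, $b(\cdot,c)$ is locally a maximum of harmonic functions and $\operatorname{tr}b$ is harmonic. Both are locally Lipschitz. Lemma 5, with constant $\psi$, applied to $b(\cdot,c)$ and to $\pm\operatorname{tr}b$, gives part 1.

By (8), $\rho(a,b)$ is subharmonic off the exceptional set. Lemma 5 with $\psi(z)=\rho(a(z),b(z_0))$ gives part 2.

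For part 3, put $\delta=\rho(a,y^\vee)$. Near any $z_0$, it differs by $o(1)$ from the subharmonic function $\rho(a(z),y(z_0)^\vee)$, so it is upper semicontinuous. Take a small closed disc $B$ centred at $z_0$. Approximate $y|_{\partial B}$ within $\eta$ by a piecewise geodesic loop, and let $b$ be the harmonic extension of that loop.

Part 2 and the maximum principle give $y\le b+\eta$ on $B$, so $y^\vee\ge b^\vee-\eta$. The function $\rho(a,b^\vee)$ is upper semicontinuous on $B$, and subharmonic inside by part 2. Therefore

$$\delta(z_0)\le\rho(a,b^\vee)(z_0)+\eta\le\operatorname{mean}_{\partial B}\rho(a,b^\vee)+\eta\le\operatorname{mean}_{\partial B}\delta+2\eta.$$

Let $\eta\to0$. ∎

### 3.3 The infinite past

We bound every forecast variance from above, and then use the determinant to show that these bounds are attained.

*Proof of Theorem 2.* **Step 1: the envelope.** Suppose that the $\phi_q$ are Lipschitz. Then so is $\zeta\mapsto\phi(\zeta,\cdot)\in\mathcal B$. Let $b$ be its harmonic extension. By Lemma 6(1), $b$ is admissible and $\operatorname{tr}b=P[\operatorname{tr}\phi]$.

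If $a$ is admissible, then $\rho(a,b)$ is subharmonic. Only finitely many functions $\phi(\cdot,c)$ occur, so (5) gives $\limsup\rho(a,b)\le0$ at the boundary. Thus $a\le b$, and $u=b$.

Subtracting a harmonic function preserves subharmonic families. For two sets of data, we therefore have

$$|u-u'|\le P\big[\max_q|\phi_q-\phi_q'|\big].\tag{9}$$

For integrable data, $u$ is thus a locally uniform limit of harmonic maps. It is admissible and has trace $P[\operatorname{tr}\phi]$. Any other real-valued admissible family with this trace lies below $u$, and diagonalising both in a common basis shows that it equals $u$. This proves (b).

**Step 2: reduction.** We shall prove that, for all nonzero $c\in(H^\infty)^N$,

$$\limsup_L\frac1L\log V_L(c(0))\le u(0,c),\qquad \liminf_L\frac1L\log\det\Sigma_L\ge\operatorname{tr}u(0).\tag{10}$$

Replace $s_{q,L}$ by $e^{L\phi_q'}$, with Lipschitz $\phi'_q$. By (2) and (9), each side of (10) changes by at most $N\int\max_q|\phi_q-\phi_q'|$. We may therefore assume that $s_{q,L}=e^{L\phi_q}$ with Lipschitz $\phi_q$.

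**Step 3: the determinant.** Fix $\zeta$. Select rows greedily, in decreasing order of $\phi_q(\zeta)$, to obtain a basis $(G_q)_{q\in J}$ over $\mathbb K$. Each row is a combination of selected rows whose values $\phi_q(\zeta)$ are at least as large as its own. Hence $\phi(\zeta,\cdot)$ is diagonal in the dual basis, with weights $\phi_q(\zeta)$ for $q\in J$. Discarding the other rows gives

$$\det S_L(\zeta)\ge|\det G_J(\zeta)|^2\,e^{L\operatorname{tr}\phi(\zeta)}.$$

There are finitely many sets $J$. Each $\det G_J$ is a nonzero element of $H^\infty$, so $\log|\det G_J|$ is integrable. Theorem 1 now gives

$$\log\det\Sigma_L\ge L\int\operatorname{tr}\phi-O(1)=L\operatorname{tr}u(0)-O(1).$$

**Step 4: the upper bounds.** Let $S_L=h_L^*h_L$. On $\mathbb T$ we have $|h_Lc|^2\le C_c\,e^{L\phi(\cdot,c)}$. Since $h_Lc$ is bounded and holomorphic,

$$\frac1L\log|h_L(z)c(z)|^2\le P[\phi(\cdot,c)](z)+\frac{\log C_c}{L}.$$

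Let $a(z,c)$ be the upper limit of the left side along any sequence $L\to\infty$. It is subharmonic and satisfies (5).

Suppose that $pc=\sum_ip_ic_i$, with $p,p_i\in H^\infty$ and $p\not\equiv0$. The triangle inequality gives (4) for the limsups wherever $p(z)\ne0$. So $a$ satisfies (4) almost everywhere, and hence everywhere. Clearing denominators extends $a$ to $\mathbb K^N\setminus\{0\}$.

Thus $a$ is admissible, and $a\le u$. Since $V_L(c(0))=|h_L(0)c(0)|^2$, this completes (10).

**Step 5: the bounds are attained.** Return to general data. Diagonalise $u(0)$ in a basis $e_i\in(H^\infty)^N$, with $\lambda_1\le\dots\le\lambda_N$.

We can make the vectors $e_i(0)$ independent. If $e_j(0)=\sum_{i<j}x_ie_i(0)$, replace $e_j$ by $(e_j-\sum_{i<j}x_ie_i)/z$. This preserves the flag, so $u(0)$ remains diagonal. It also lowers the order of vanishing of $\det(e_1,\dots,e_N)$ at $0$, so the procedure ends.

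Consider the matrix of the form $V_L$ in the basis $e^{-L\lambda_i/2}e_i(0)$. By (10), its diagonal entries are at most $e^{o(L)}$ and its determinant is at least $e^{-o(L)}$. All its eigenvalues are therefore $e^{o(L)}$. Uniformly in $x\in\mathbb C^N$,

$$V_L\Big(\sum_i x_ie_i(0)\Big)=e^{o(L)}\sum_i|x_i|^2e^{L\lambda_i}.$$

This gives the eigenvalues of $\Sigma_L$. It also shows that the limit in (a) equals $u(0,c)$ for $c=\sum_i x_ie_i$, where $c(0)=w$. By (10), no other $c$ with $c(0)=w$ gives a smaller value.

For constant rows, every step applies with constant vectors $c$. ∎

### 3.4 The finite past

There is no determinant identity for a finite past. We instead bound a primal and a dual problem, and compare them using Lemma 6(3).

*Proof of Theorem 3.* **Step 1: the envelope.** The zero family satisfies (7), so

$$0\le v\le\max_q(2g_q+\tau_q).$$

The functions $2g_q$ have a common modulus of continuity $m$ on the plane. If $a$ satisfies (7), so does $a(z+x,\cdot)-m(|x|)$. Hence $v$ is continuous as a map into the building. It is then itself a subharmonic family satisfying (7). The claimed limit is $v^\vee(0,w)$.

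**Step 2: the lower bound.** Let $(p_k)$ be an orthonormal basis of the vector polynomials of degree at most $n$, for the squared norm $\int p^*S_np$. Put

$$D_n(z,\xi)=\sum_k|\xi p_k(z)|^2=\max_{\|p\|=1}|\xi p(z)|^2.$$

For a scalar polynomial $r$ of degree at most $n$, the Bernstein–Walsh and Bernstein–Markov inequalities give (Stahl and Totik, 1992)

$$|r(z)|^2\le e^{2ng_q(z)+o(n)}\int_{I_q}|r|^2.$$

The upper limit of $n^{-1}\log D_n$ is therefore a subharmonic family satisfying (7), and so is at most $v$. Since $|\xi w|^2\le D_n(0,\xi)V_n(w)$ for every $\xi$,

$$\liminf_n n^{-1}\log V_n(w)\ge v^\vee(0,w).$$

**Step 3: the dual functions.** Let $p$ be the minimiser defining $V_n(w)$, divided by $V_n(w)^{1/2}$. It has unit norm, and is orthogonal to all polynomials of degree at most $n$ that vanish at $0$. Hence, for every vector polynomial $r$ of degree at most $n$,

$$\int p^*S_nr=\xi_n\,r(0).\tag{11}$$

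The rows $\xi_n$ are bounded, and $\xi_nw=V_n(w)^{1/2}$. Define

$$C_{q,n}(z)=e^{-n\tau_q}\int_{I_q}\frac{z\,\overline{G_qp(\zeta)}}{z-\zeta}\,d\nu,\qquad F_n=\xi_n-\sum_qC_{q,n}G_q.$$

Then $F_n(0)=\xi_n$. By the Cauchy–Schwarz inequality,

$$|C_{q,n}(z)|\le\frac{|z|\,e^{-n\tau_q/2}}{\operatorname{dist}(z,I_q)}.\tag{12}$$

Expand $F_n$ in powers of $1/z$. The coefficients of order $0,\dots,n$ vanish by (11), and the others are uniformly bounded. Thus

$$|F_n(z)|\le C|z|^{-n}\quad\text{for }|z|\ge2.\tag{13}$$

**Step 4: crossing the circle.** Fix $\theta\in(0,1)$ and $\eta>0$. For a locally bounded sequence $F=(F_n)$ of holomorphic rows, let $a_F(z,c)$ be the upper limit of $n^{-1}\log|F_n(z)c|^2$. Put

$$\delta_F=\rho\big(a_F,(\theta v)^\vee\big).$$

This function is subharmonic by Lemma 6(3), and $\delta_{F\pm F'}\le\max(\delta_F,\delta_{F'})$.

Consider $F'=(C_{q,n}G_q)_n$ off $I_q$. If $G_qc=0$, then $a_{F'}(z,c)=-\infty$. Otherwise (12) gives $a_{F'}(z,c)\le-\tau_q$, while

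$$-(\theta v)^\vee(z,c)\le\theta v(z,G_q)\le2g_q(z)+\tau_q.$$

Hence $\delta_{F'}\le2g_q$.

Now take the sequence $F$ from Step 3, and fix $\zeta_0\in\mathbb T$. Remove from $F_n$ the terms with $\zeta_0\in I_q$. The remaining sequence $\tilde F$ is holomorphic and bounded near $\zeta_0$. For the removed terms, $2g_q<\eta$ near $\zeta_0$. In that neighbourhood, off the circle, we therefore have

$$\max(\delta_F,\eta)=\max(\delta_{\tilde F},\eta).$$

The right side is subharmonic across the circle. These local extensions agree almost everywhere on their overlaps, and hence everywhere. So $\max(\delta_F,\eta)$ extends to a subharmonic function on the plane.

By (13), $\delta_F\le-2(1-\theta)\log|z|+O(1)$ at infinity. The maximum principle gives $\delta_F(0)\le\eta$, and hence

$$\limsup_n n^{-1}\log V_n(w)\le a_F(0,w)\le\theta v^\vee(0,w)+\eta.$$

Let $\eta\to0$ and $\theta\to1$. ∎

## 4 CASE STUDIES

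### 4.1 Small noise

**Corollary 7.** *Let any model (3) be observed with white noise of variance $\varepsilon\to0$. For each $w\ne0$, the forecast variance of the noisy series is $V_\varepsilon(w)=\varepsilon^{\gamma(w)+o(1)}$. Here $-\gamma(w)$ is the limit in Theorem 2, with $\phi_q=-\mathbf 1_{\{s_q=0\}}$, and with the $N$ coordinate rows added at the constant level $-1$.*

*Proof.* Replacing $s_q$ by $\max(s_q,\varepsilon)$ changes $S+\varepsilon I$ by a bounded factor. With $L=\log(1/\varepsilon)$, dominated convergence gives $L^{-1}\log\max(s_q,\varepsilon)\to\phi_q$ in $L^1$. ∎

From its own past alone, channel $i$ has the exponent $|\{S_{ii}=0\}|$. The corollary thus gives the leading term of Geweke's measure of causality towards each channel.

### 4.2 Pairs of channels

For $N=2$, write the eigenvalues of $\Sigma$ as $\varepsilon^{\gamma_\pm+o(1)}$, with $\gamma_+\ge\gamma_-$. Consider first a pair obtained by causally filtering one white noise, so that $S_0=G^*G$ with $G\not\equiv0$. Its boundary filtration does not depend on $\zeta$. Hence $u=\phi$ and $(\gamma_-,\gamma_+)=(0,1)$.

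**Theorem 8.** *For a two-channel LMC, let $E_\ell$ be the set of frequencies at which $\ker S$ is the line $\ell$. Then*

$$\gamma_++\gamma_-=\int\dim\ker S,\qquad\gamma_+-\gamma_-\le\max_\ell|E_\ell|.$$

*Suppose that the two entries of $G\in(H^\infty)^2$ are linearly independent over $\mathbb C$. Along every sequence of LMCs converging to $S_0=G^*G$ in $L^1$, the gap $\gamma_+-\gamma_-$ tends to $0$. The gap of $S_0$ is $1$.*

*Proof.* Here $\phi(\zeta,c)$ equals $-1$ if $S(\zeta)c=0$, and $0$ otherwise. The first identity is the trace formula of Theorem 2(b).

Put $\Delta_\ell(\beta)=\max\beta-\beta(\ell)$. This function is Lipschitz. On each apartment it is either zero or the positive part of a linear function. By Lemma 5, its composition with a harmonic map is subharmonic. Approximating by Lipschitz data and using (9), we obtain

$$\Delta_\ell(u(0))\le\int\Delta_\ell(\phi)=|E_\ell|.$$

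The gap equals $\max_\ell\Delta_\ell(u(0))$, which proves the inequality.

For a unit vector $c\in\ell$, we have $\int_{E_\ell}|Gc|^2\le\|S-S_0\|_{L^1}$. Fix $\eta\in(0,1)$. The function $c\mapsto\inf_{|E|\ge\eta}\int_E|Gc|^2$ is continuous on the unit sphere. It is positive there, because $Gc\ne0$ almost everywhere. Hence $\max_\ell|E_\ell|<\eta$ once $S$ is close enough to $S_0$. ∎

Some structure such as (3) is needed for exponents to exist. Consider the closed subset of $L^1$ formed by the two-channel densities with $\det S=0$. Finite moving averages have gap 1 and are dense in it. For every $\eta>0$, so are block kernels with gap below $\eta$. At fixed $\varepsilon$, the matrix $\Sigma$ is continuous in $S$ by (2). Baire's theorem then shows that, for generic $S$, the ratio $\log\operatorname{cond}(\Sigma)/\log(1/\varepsilon)$ has liminf 0 and limsup 1.

### 4.3 Closed forms

**Proposition 9.** *Consider a two-channel Minecraft kernel without delays, with $Q\ge2$ blocks of rank one that tile $\mathbb T$. Suppose that no two of its rows are proportional.*

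*(a) If the blocks have equal length, then $\gamma(w)=1/2$ for all $w\ne0$. Without noise, $V_n(w)^{1/n}\to4^{-1/Q}$.*

*(b) If $Q=3$ and the lengths are $m,\ \frac{1-m}2,\ \frac{1-m}2$, then*

$$\gamma_\pm=\frac12\pm\frac2\pi\arctan\big(\max(x,0)^{3/2}\big),\qquad x=\frac{\sqrt3\tan(\pi m/2)-1}{\sqrt3\tan(\pi m/2)+1}.$$

*Proof.* Take equal arcs $I_q$ with midpoints $\zeta_q$, and let $\Omega_q$ be the infinite sector over $I_q$. The coordinate $\omega=(z/\zeta_q)^{Q/2}$ maps $\Omega_q$ onto the right half-plane. When continued across a side, it becomes the negative of the neighbouring coordinate.

*Small noise.* Put $k=\frac2\pi\operatorname{Re}\arctan\omega$. This function is harmonic and odd in $\omega$. It vanishes on the sides of $\Omega_q\cap\mathbb D$ and equals $1/2$ on the arc. For $z\in\Omega_q\cap\mathbb D$, set

$$a(z,c)=\begin{cases}-\frac12-k&\text{if }G_qc=0,\\ -\frac12+k&\text{otherwise.}\end{cases}$$

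Near every $z\ne0$, this family is diagonal in the kernels of two adjacent rows, with harmonic weights. It is continuous at $0$, so it is subharmonic there as well. It is bounded, has boundary values $\phi$ except at the endpoints of the arcs, and has trace $-1$. Theorem 2(b) gives $a=u$, so $\gamma=1/2$.

For constant rows, admissibility is invariant under automorphisms of the disc. In (b), centre the first arc at $1$. The automorphism that fixes $\pm1$ and makes the arcs equal sends $0$ to $x$. For $x\le0$, this point lies on a side of a sector. Evaluating $a$ at $x$ proves (b).

*No noise.* Let $\Gamma$ be the Green function of the right half of $\mathbb T$. Up to a constant, it is the logarithmic potential of a measure on that arc. Hence $\Gamma(\omega)\le\Gamma(-\bar\omega)=\Gamma(-\omega)$ when $\operatorname{Re}\omega\ge0$. For $z\in\Omega_q$, set

$$b(z,\xi)=\begin{cases}\frac4Q\Gamma(\omega)&\text{if }\xi\in\mathbb CG_q,\\ \frac4Q\Gamma(-\omega)&\text{otherwise.}\end{cases}$$

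Near every $z\ne0$, this continuous family is diagonal in two adjacent rows $G_j$. Each of these two weights $b(\cdot,G_j)$ is subharmonic, harmonic off $I_j$, and zero on $I_j$. Also $b=2\log|z|+O(1)$ at infinity. Thus $b$ is a subharmonic family satisfying (7), and $b\le v$.

Conversely, let $0<\theta<1$. Since $v(\cdot,G_j)$ vanishes on $I_j$, formula (8) shows that $\max(\rho(\theta v,b),0)$ is subharmonic off the origin. It is continuous and vanishes near infinity, so it vanishes identically. Hence $v=b$. Finally, $\Gamma(0)=\log\sqrt2$ gives $v(0,\xi)=(\log4)/Q$. ∎

In (b), the two exponents coincide until $m=1/3$, and then separate like $(m-1/3)^{3/2}$. At $m=1/2$ they are approximately $0.588$ and $0.412$. They do not depend on the angles between the three rows.

### 4.4 The error actually incurred

**Proposition 10.** *Let $S$ be a Minecraft density with any number of outputs and no delays. Let $S_0$ be a bounded rational spectral density with $\det(S+S_0)\ne0$ almost everywhere. Apply the forecast computed from $S+\varepsilon I$ to data with density $S_0+\varepsilon I$. If $\gamma(w)>0$, its mean squared error in the direction $w$ is $\varepsilon^{\gamma(w)-1+o(1)}$.*

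*Proof.* Write $\gamma=\gamma(w)$ and $S+\varepsilon I=h^*h$. The error filter is $p=h^{-1}h(0)w$, and the error is $\int p^*(S_0+\varepsilon I)p$. We have $p^*(S+\varepsilon I)p=V_\varepsilon(w)$ almost everywhere. Hence $|p|^2\le V_\varepsilon(w)/\varepsilon$, which gives the upper bound.

Now use $p$ as a trial filter at the noise level $\varepsilon^\theta$, with $0<\theta<1$:

$$V_{\varepsilon^\theta}(w)\le V_\varepsilon(w)+\varepsilon^\theta\int|p|^2.$$

As $\gamma>0$, the first term on the right is negligible. Letting $\theta\to1$ gives $\int|p|^2=\varepsilon^{\gamma-1+o(1)}$. By the pointwise bound, $|p|^2\ge\frac12\int|p|^2$ on a set of length $\varepsilon^{o(1)}$.

The function $\det(S+S_0)$ is piecewise rational, with zeros of finite order. So the least eigenvalue of $S+S_0$ is at least $\varepsilon^{o(1)}$ on half of that set. Therefore

$$\int p^*S_0p\ge\varepsilon^{\gamma-1+o(1)}-V_\varepsilon(w)=\varepsilon^{\gamma-1+o(1)}.\qquad∎$$

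Propositions 9 and 10 give the last column of Table 1. The column for the true kernel follows by direct conditioning.

## 5 CONCLUSIONS

On a logarithmic scale, the formulas of Kolmogorov and Rosenblatt extend to any number of outputs, for the models (3) and (6) respectively. In Kolmogorov's formula, the average of the log-spectrum is replaced by the value at the origin of a harmonic map into a building.

The formulas also show what universality leaves out. A fully coherent block approximation of a delayed pair reports a variance that vanishes with the noise, while its true error diverges. By (2), the reported and true variances agree within a factor $\exp(\|S-S_0\|_{L^1}/\varepsilon)$. Reported variances are therefore reliable when the noise variance is well above the spectral error.

Our results give exponents, without constants or error rates, for one-step forecasts on a regular time grid. We have not treated a finite past with delays, or inputs of higher dimension.

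## References

Babayan, N., Ginovyan, M. and Taqqu, M. (2021). Extensions of Rosenblatt's results on the asymptotic behavior of the prediction error for deterministic stationary sequences. *J. Time Ser. Anal.* 42.

Breiner, C., Dees, B. and Mese, C. (2024). Harmonic maps into Euclidean buildings and non-Archimedean superrigidity. arXiv preprint.

Chen, Z., Fan, J. and Wang, K. (2026). When is multivariate kriging worthwhile? arXiv:2607.06832.

Coifman, R. and Semmes, S. (1993). Interpolation of Banach spaces, Perron processes, and Yang–Mills. *Amer. J. Math.* 115.

Cornut, C. (2020). Filtrations and buildings. *Mem. Amer. Math. Soc.* 266.

Das, S. et al. (2026). Modeling dependence structures in astronomical multi-band time series data via multi-output Gaussian processes. arXiv:2607.21431.

Ehrhardt, T. and Spitkovsky, I. (2002). Factorization of piecewise constant matrix functions and systems of linear differential equations. *St. Petersburg Math. J.* 13.

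Eremenko, A. and Sodin, M. (1992). Distribution of values of meromorphic functions and meromorphic curves from the standpoint of potential theory. *St. Petersburg Math. J.* 3.

Genton, M. and Kleiber, W. (2015). Cross-covariance functions for multivariate geostatistics. *Statist. Sci.* 30.

Geweke, J. (1982). Measurement of linear dependence and feedback between multiple time series. *J. Amer. Statist. Assoc.* 77.

Gromov, M. and Schoen, R. (1992). Harmonic maps into singular spaces and $p$-adic superrigidity for lattices in groups of rank one. *Publ. Math. IHÉS* 76.

Helson, H. and Lowdenslager, D. (1958). Prediction theory and Fourier series in several variables. *Acta Math.* 99.

Janashia, G., Lagvilava, E. and Ephremidze, L. (2011). A new method of matrix spectral factorization. *IEEE Trans. Inform. Theory* 57.

Katzarkov, L., Noll, A., Pandit, P. and Simpson, C. (2015). Harmonic maps to buildings and singular perturbation theory. *Comm. Math. Phys.* 336.

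Korevaar, N. and Schoen, R. (1993). Sobolev spaces and harmonic maps for metric space targets. *Comm. Anal. Geom.* 1.

Lapidoth, A. (2005). On the asymptotic capacity of stationary Gaussian fading channels. *IEEE Trans. Inform. Theory* 51.

Parra, G. and Tobar, F. (2017). Spectral mixture kernels for multi-output Gaussian processes. *NeurIPS*.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Rosenblatt, M. (1957). Some purely deterministic processes. *J. Math. Mech.* 6.

Serbinowski, T. (1994). Boundary regularity of harmonic maps to nonpositively curved metric spaces. *Comm. Anal. Geom.* 2.

Simpson, F., Boukouvalas, A., Cadek, V., Sarkans, E. and Durrande, N. (2021). The Minecraft kernel: modelling correlated Gaussian processes in the Fourier domain. *AISTATS*.

Stahl, H. and Totik, V. (1992). *General Orthogonal Polynomials*. Cambridge University Press.

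Tobar, F. (2019). Band-limited Gaussian processes: the sinc kernel. *NeurIPS*.

Ulrich, K., Carlson, D., Dzirasa, K. and Carin, L. (2015). GP kernels for cross-spectrum analysis. *NeurIPS*.

Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Math.* 98.

Wilson, A. and Adams, R. (2013). Gaussian process kernels for pattern discovery and extrapolation. *ICML*.
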